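# Boundary Effects in Function Approximation by Regularization Networks with Free Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sums of $n$ translates of the fundamental solution of a coercive elliptic operator of order $2k>d$, with centers placed freely in the closure of a smooth bounded domain in $\mathbb R^d$, $d\ge2$. For an open and dense set of targets in $H^{2k}$, which contains $f\equiv1$, the best error in $H^m$ has the exact order $n^{-(k-m+1/2)/(d-1)}$ if $0\le k-m\le d/2$. In weaker norms the same lower bound holds for centers with mutual distances at least of order $n^{-1/(d-1)}$. Without separation it can fail. If $d\ge3$, the principal part is $(-\Delta)^k$, and $k-m>d^2/(2d-4)$, then clustered centers gain a positive power of $n$.

For the same targets we determine the width at which output smoothing in $H^k$ reaches the rate $\sqrt\delta$ under the usual source condition, and the exact $L^2$-rate of weight decay for wide networks and small noise.

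**Key Words:** Regularization networks, lower bounds, boundary effects, Tikhonov regularization, output smoothing, weight decay.

**AMS Subject Classifications:** 41A25, 41A30, 65J20.

## 1. Introduction

We are concerned with recovering a function $f$ on a bounded domain $\Omega\subset\mathbb R^d$ from data $f^\delta$ with $\|f-f^\delta\|_{L^2(\Omega)}\le\delta$. The approximants are *regularization networks*, i.e., elements of

$$X_n:=\Big\{\sum_{i=1}^nc_i\,\psi(\cdot-t_i)\ :\ c_i\in\mathbb R,\ t_i\in\overline\Omega\Big\}.\tag{1.1}$$

Here $\psi$ is the fundamental solution of an elliptic operator $L$ of order $2k$. The choice $L=(1-\Delta)^k$ gives a Matérn kernel.

Burger and Neubauer [4] analyzed two Tikhonov methods for shallow networks. *Output smoothing* selects an element $f^{\delta,\mu}_{n,\alpha}\in X_n$ that minimizes

$$\|f_n-f^\delta\|^2_{L^2(\Omega)}+\alpha\|f_n-f_*\|^2_{H^m(\Omega)}\tag{1.2}$$

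up to a tolerance $\mu>0$. *Weight decay* selects a minimizer $f^\delta_{n,\beta}$ of

$$\|f_n-f^\delta\|^2_{L^2(\Omega)}+\beta n\sum_{i=1}^nc_i^2 .\tag{1.3}$$

Their rates rest on a representation

$$f=\int_\Omega g(t)\,\psi(\cdot-t)\,dt,\qquad g\in L^1(\Omega),\tag{1.4}$$

which gives the approximation rate $\mathcal O(n^{-1/2})$ with a bounded penalty. Then $n\sim\delta^{-2}$ units suffice, and weight decay with $\beta\sim\delta^2$ has $L^2$-error $\mathcal O(\delta)$. Later refinements also start from representations by finite measures (cf. e.g. [10, 13]).

In [4, Section 5], (1.4) is derived for every $f\in H^{2k}(\Omega)$ by an integration by parts that leaves out the boundary terms. This is correct for $f\in H_0^{2k}(\Omega)$, and the abstract theorems of [4] do not depend on it. We ask how far the results extend to the remaining targets.

Boundary effects are well understood in terms of a mesh size $h$. For surface splines on a ball, Johnson [8] showed that the $L^r$-error cannot in general be $o(h^{k+1/r})$ if the centers keep a distance of order $h$ from the boundary. Hangelbroek [7] attained this order by means of layer potentials and recovered the order $h^{2k}$ by oversampling near the boundary (cf. also [12]). Hidden boundary conditions and saturation are studied in [9, 15, 18], and free centers in the absence of a boundary in [5]. These results do not determine

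$$E_n(f)_m:=\inf_{f_n\in X_n}\|f-f_n\|_{H^m(\Omega)},$$

where the centers may depend on $f$, lie on the boundary, and coalesce. We know of no earlier lower bound that captures the boundary effect for this quantity.

Put $a:=k-m+\frac12$. In Section 2 we prove for generic $f$ (see (B4) below) that

$$E_n(f)_m\sim n^{-\frac a{d-1}}\qquad\text{if }0\le k-m\le\tfrac d2 .\tag{1.5}$$

In particular, $E_n(1)_k\sim n^{-1/(2d-2)}$, so no dimension-independent rate is possible. The order in (1.5) is that of a uniform mesh of $n$ points on the boundary, and one might expect it to be optimal for all $m$. In Section 3 we show that it is not. If $L$ has principal part $(-\Delta)^k$, then for some $\varepsilon_0>0$

$$E_n(f)_m=\mathcal O\big(n^{-\frac a{d-1}-\varepsilon_0}\big)\qquad\text{if }d\ge3\text{ and }k-m>\tfrac{d^2}{2d-4}.\tag{1.6}$$

The construction uses the mechanism behind the counterexamples of Wolff and of Bourgain and Wolff on harmonic gradients [19, 3]. We do not determine the best $\varepsilon_0$, nor the order for the remaining values of $k-m$. Sections 4 and 5 treat the methods (1.2) and (1.3).

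The following assumptions are in force throughout.

**(B1)** $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded domain with $C^\infty$-boundary $\Gamma$ and exterior $\Omega^e:=\mathbb R^d\setminus\overline\Omega$.

**(B2)** $L$ is a symmetric differential operator of order $2k>d$ with real constant coefficients and symbol $\sim(1+|\xi|^2)^k$, and $\psi$ is its tempered fundamental solution.

**(B3)** $f\in H^{2k}(\Omega)$ and $m\in\{0,\dots,k\}$.

Thus $k\ge2$. Since $\psi\in H^s(\mathbb R^d)$ for $s<2k-\frac d2$, the conditions of [4] on the activation function hold for all these $m$. Constants $c,C>0$ may depend on $\Omega$, $L$ and $f$, and $\sim$ denotes a two-sided bound. We write $\nu$ for the outer normal and $\gamma_jv:=\partial_\nu^jv|_\Gamma$. We fix a smooth nonincreasing function $\eta$ with $\eta=1$ on $[0,\frac12]$ and $\eta=0$ on $[1,\infty)$.

We use three standard facts. For the first two cf. [11, Chapter 2] and [6, Chapter 11]; the exterior problem reduces to a bounded one by coercivity and a cutoff. For the third cf. [16, Chapter VI] and [17, Chapter 6].

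**(E1)** Let $S\ge k$ be an integer. The problem $Lw=0$ in $\Omega^e$, $\gamma_jw=\varphi_j$ for $j<k$, has a unique solution in $H^S(\Omega^e)$, and $\|w\|_{H^S(\Omega^e)}\le C\sum_j\|\varphi_j\|_{H^{S-j-1/2}(\Gamma)}$.

**(E2)** For $k\le i<S$ we have $\gamma_iw=\sum_{j<k}\Lambda_{ij}\varphi_j$, where $\Lambda_{ij}$ is a classical pseudodifferential operator of order $i-j$. Its principal symbol is given by the half-space problem for the principal part of $L$.

**(E3)** A classical pseudodifferential operator $\Lambda$ of integer order $e\ge1$ on $\Gamma$ has a kernel with $|\nabla_x^l\nabla_y^{l'}K(x,y)|\le C|x-y|^{1-d-e-l-l'}$ off the diagonal. It maps $B^e_{\infty,1}$ into $L^\infty$. Hence, for bounded $h$, the bounds $\|\varphi\|_{C^l}\le h^{-l}$, $0\le l\le e+1$, imply $\|\Lambda\varphi\|_\infty\le Ch^{-e}$.

Extend $f$ to $\tilde f\in H^k(\mathbb R^d)$ by solving (E1) with $\varphi_j=\gamma_jf$. Then $\tilde f=\psi*T_f$ with $T_f:=L\tilde f$, and Green's formula gives

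$$T_f(v)=\int_\Omega v\,Lf+\sum_{j=0}^{k-1}\int_\Gamma J_j\,\gamma_jv,\qquad J_j\in H^{j+1/2}(\Gamma).\tag{1.7}$$

Up to a nonvanishing factor, $J:=J_{k-1}$ is the jump of $\partial_\nu^k\tilde f$ across $\Gamma$. For the lower bounds we need one more assumption.

**(B4)** $J\not\equiv0$.

This holds for $f\equiv1$ on every domain. Otherwise $T_f\in H^{1-k}(\mathbb R^d)$, so that $\tilde f\in H^{k+1}(\mathbb R^d)$. Each $\partial_i\tilde f$ would then solve (E1) with zero data. Hence $\tilde f\equiv1$, which is not in $L^2(\mathbb R^d)$. Since $f\mapsto J$ is linear and continuous, (B4) holds on an open and dense subset of $H^{2k}(\Omega)$.

From now on let $S:=2k-m$ and

$$V:=\{v\in H^S(\mathbb R^d):Lv=0\text{ in }\Omega^e\}.$$

We write $\|T\|$ for the norm of a functional on $V$. The operator $L$ maps $V$ isomorphically onto the elements of $H^{-m}(\mathbb R^d)$ supported in $\overline\Omega$, i.e., onto the dual of $H^m(\Omega)$. Consequently

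$$\Big\|f-\sum_ic_i\psi(\cdot-t_i)\Big\|_{H^m(\Omega)}\sim\|T_f-G\|,\qquad G(v):=\sum_ic_iv(t_i).\tag{1.8}$$

We call such a functional $G$, with finitely many nodes $t_i\in\overline\Omega$, *discrete*.

Let $r_1:=\max\{1,4\operatorname{diam}\Omega\}$. For a small constant $\kappa$, each set $\Omega\cap B(z,r)$ with $z\in\overline\Omega$, $r\le r_1$, contains a set

$$x_0+\kappa r\{\iota\in\mathbb N_0^d:\iota_1+\dots+\iota_d<2k\},\qquad x_0\in\kappa r\mathbb Z^d .$$

Let $I_{z,r}$ denote interpolation on this set by polynomials of degree less than $2k$. The following upper bound adapts the scheme of [7] and serves as our benchmark.

**Theorem 1.1.** *Let $0<h\le h_0\le1$ and $h_0/h\in\mathbb N$. There is a network $f_N$ with $N\le C(h_0^{-d}+h^{1-d})$ centers, mutual distances at least $\kappa h$, and $\sum|c_i|\le Ch^{1-k}$, such that for all $m\le k$*

$$\|f-f_N\|_{H^m(\Omega)}\le C(h_0^{2k-m}+h^a).$$

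*In particular, $E_n(f)_m=\mathcal O(n^{-a/(d-1)})$ unless $(d,m)=(2,0)$.*

**Proof.** Partition $\Omega$ into sets $\Omega_i\subset B(x_i,h_0)$ with $h_0$-separated points $x_i\in\Omega$. Likewise partition $\Gamma$ into sets $\Gamma_i\subset B(z_i,h)$ with $h$-separated points $z_i\in\Gamma$. Define $G$ by replacing $v$ in (1.7) by $I_{x_i,h_0}v$ on $\Omega_i$ and by $I_{z_i,h}v$ on $\Gamma_i$. The nodes lie in $\kappa h\mathbb Z^d$, and

$$\sum|c_i|\le C\|Lf\|_{L^1}+C\sum_jh^{-j}\|J_j\|_{L^1}.$$

The Bramble–Hilbert lemma and the trace inequality give

$$\|v-I_{x_i,h_0}v\|_{L^2(\Omega_i)}\le Ch_0^S|v|_{H^S(B(x_i,h_0))},$$

$$\|\gamma_j(v-I_{z_i,h}v)\|_{L^2(\Gamma_i)}\le Ch^{S-j-\frac12}|v|_{H^S(B(z_i,2h))}.$$

The balls have bounded overlap. Hence the volume term and the $j$-th layer of (1.7) are approximated with errors

$$\mathcal O(h_0^S)\qquad\text{and}\qquad\mathcal O(h^{a+k-1-j}),\tag{1.9}$$

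respectively. For the last assertion take $h_0\sim n^{-1/d}$ and $h\sim n^{-1/(d-1)}$, and note that

$$\frac Sd-\frac a{d-1}=\frac{k(d-2)+m-d/2}{d(d-1)}\tag{1.10}$$

is nonnegative unless $(d,m)=(2,0)$. ∎

## 2. Lower bounds

In this section we derive three lower bounds from one family of test functions. The third restricts neither the centers nor the weights.

**Theorem 2.1.** *Let* (B4) *hold. There is a constant $c>0$ such that every $f_n=\sum_{i=1}^nc_i\psi(\cdot-t_i)\in X_n$ has the following properties.*

(i) *If $\sum|c_i|\le M$ with $M\ge1$, then $\|f-f_n\|_{H^m(\Omega)}\ge cM^{-a/(k-1)}$.*

(ii) *If $|t_i-t_j|\ge\varrho$ for $i\ne j$, with $\varrho\le1$, then $\|f-f_n\|_{H^m(\Omega)}\ge c\varrho^a$.*

(iii) *If $k-m\le\frac d2$, then $\|f-f_n\|_{H^m(\Omega)}\ge cn^{-a/(d-1)}$. If $k\le d$, then $\|f-f_n\|_{L^\infty(\Omega)}\ge cn^{-k/(d-1)}$.*

**Proof.** Fix $\varphi_*\in C^\infty(\Gamma)$ with $\int_\Gamma J\varphi_*=1$. For small $h$ consider smooth Dirichlet data with $\varphi_j=0$ for $0<j<k-1$ and

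$$\|\varphi_j\|_{C^l(\Gamma)}\le C_lh^{k-1-j-l},\qquad j\in\{0,k-1\},\quad l\ge0.\tag{2.1}$$

Let $w$ be the solution in (E1). By (E1)–(E3),

$$\|w\|_{H^S(\Omega^e)}\le Ch^{-a},\qquad\|\gamma_iw\|_{C^l(\Gamma)}\le Ch^{k-1-i-l}\quad(0\le i,l\le2k).$$

For a fixed $\vartheta\in(0,1]$ define $v:=w$ in $\Omega^e$,

$$v(y-\tau\nu(y)):=\eta\Big(\frac\tau{\vartheta h}\Big)\sum_{i=0}^{2k}\frac{(-\tau)^i}{i!}\gamma_iw(y),\qquad y\in\Gamma,\quad0\le\tau\le h,\tag{2.2}$$

and $v:=0$ in the rest of $\Omega$. Then $v\in V\cap H^{2k}(\mathbb R^d)$. In $\Omega$ it is supported in a layer of width $h$, and

$$|\nabla^lv|\le Ch^{k-1-l}\ \text{ in }\Omega\quad(l\le2k),\qquad\|v\|_{H^S}\le Ch^{-a}.\tag{2.3}$$

Moreover, by (1.7),

$$T_f(v)=\int_\Gamma J\varphi_{k-1}+\mathcal O(h^{k-1}).\tag{2.4}$$

By (1.8), the error in $H^m(\Omega)$ is at least $ch^a$ as soon as $T_f-G$ takes a value $\ge\frac12$ on an element of $V$ of norm $\mathcal O(h^{-a})$. Below, $c_0$ is a sufficiently small constant and $\tau_i:=\operatorname{dist}(t_i,\Gamma)$.

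(i) Take $\varphi_0=0$, $\varphi_{k-1}=\varphi_*$, $\vartheta=1$ and $h=c_0M^{-1/(k-1)}$. Then $|G(v)|\le CMh^{k-1}\le\frac14$ and $T_f(v)\ge\frac34$.

(ii) Let $h=c_0\varrho$. Only centers with $\tau_i\le\vartheta h$ can contribute to $G(v)$. Write them as $t_i=y_i-\tau_i\nu(y_i)$. The points $y_i$ are $2h$-separated. Take

$$\varphi_{k-1}=\varphi_*,\qquad\varphi_0(y)=\sum_iu_i\,\eta(|y-y_i|/h).$$

At $t_i$ the sum in (2.2) equals $u_i+(Pu)_i+u_i^*$, where $u^*$ does not depend on $u$, $|u_i^*|\le Ch^{k-1}$, and

$$(Pu)_i=\sum_{l=k}^{2k}\frac{(-\tau_i)^l}{l!}(\Lambda_{l0}\varphi_0)(y_i).$$

By (E3), $\|Pu\|_\infty\le C\vartheta^k\|u\|_\infty$. Fix $\vartheta$ with $C\vartheta^k\le\frac12$ and solve $u+Pu=-u^*$. Then $\|u\|_\infty\le Ch^{k-1}$, so (2.1) holds. Furthermore $G(v)=0$ and $T_f(v)\ge\frac12$.

(iii) Let $h=c_0n^{-1/(d-1)}$. By mollifying an indicator function we obtain $\chi:\Gamma\to[0,1]$ with $\|\chi\|_{C^l}\le C_lh^{-l}$ that vanishes within distance $4h$ of the centers and equals $1$ beyond distance $6h$. Take $\varphi_0=0$, $\varphi_{k-1}=\chi\varphi_*$ and $\vartheta=1$. The set $\{\chi\ne1\}$ has measure at most $Cnh^{d-1}=Cc_0^{d-1}$, so $\int_\Gamma J\varphi_{k-1}\ge\frac34$.

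The function $v$ already vanishes at the centers on $\Gamma$. To treat the others, take a Whitney partition of unity of $\Omega$ in which each support has diameter at most a quarter of its distance from $\Gamma$. Let $1-\theta$ be the sum of those members whose support contains a center. Then

- $\theta$ vanishes at all centers in $\Omega$;
- $\theta=1$ outside the balls $B_i:=B(t_i,\tau_i/2)$;
- $|\nabla^l\theta|\le C\operatorname{dist}(\cdot,\Gamma)^{-l}$, however close the centers are to each other.

Thus $\theta v\in V$ and $G(\theta v)=0$. Since (2.4) also holds for $\theta v$, we have $T_f(\theta v)\ge\frac12$.

Let $x=y-\tau\nu(y)\in B_i$ with $\tau\le h$. Then $\tau\sim\tau_i\le2h$ and $|y-t_i|\le2h$. Hence $\chi$ vanishes near $y$, and the sum in (2.2) starts with the power $\tau^k$. It follows that $|\nabla^lv(x)|\le Ch^{-1}\tau^{k-l}$, and therefore

$$|\nabla^l(\theta v)|\le Ch^{-1}\tau_i^{k-l}\quad\text{on }B_i,\qquad l\le2k.$$

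If $k-m\le\frac d2$, this gives, together with (2.3) and $n\le h^{1-d}$,

$$\|\theta v\|_{H^S}^2\le Ch^{-2a}+C\sum_{0<\tau_i\le2h}h^{-2}\tau_i^{d-2(k-m)}\le Ch^{-2a}.$$

If $k\le d$, we obtain in the same way

$$\|L(\theta v)\|_{L^1(\Omega)}\le Ch^{-k}+C\sum_{0<\tau_i\le2h}h^{-1}\tau_i^{d-k}\le Ch^{-k}.$$

The uniform bound now follows from $\int_\Omega(f-f_n)L(\theta v)=(T_f-G)(\theta v)\ge\frac12$. ∎

**Remark 2.2.** By Theorem 1.1, the three bounds in $H^m(\Omega)$ are of exact order. In particular, (1.5) holds. Part (i) shows that (1.4) fails for every $f$ satisfying (B4), because (1.4) would make $f$ a limit of networks with bounded $\sum|c_i|$.

For $d\ge3$ the orders in (iii) are strictly worse than the boundary-free orders $n^{-(2k-m)/d}$ and $n^{-2k/d}$. In these ranges no oversampling or adaptive choice of centers in $\overline\Omega$ removes the boundary effect.

## 3. Approximation with clustered centers

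In this section we assume

$$d\ge3,\qquad L\text{ has principal part }(-\Delta)^k,\qquad k-m>\frac{d^2}{2d-4}.\tag{3.1}$$

Put

$$b:=k-m+\frac d2,\qquad p:=\frac{d-1}b,\qquad\sigma:=S-\frac d2 .$$

Then

$$p<\frac{d-2}d,\qquad\frac1p-\frac12=\frac a{d-1},\qquad\sigma-k=b-d>1.\tag{3.2}$$

In particular, $V\subset C^{k+1}(\mathbb R^d)$.

The idea is as follows. The number of centers needed for the top layer in (1.7) is governed by $\int_\Gamma|J|^p$. On $V$, the point value $\gamma_kv(x)$ is by (E2) a sum of layers, whose top density behaves like $|x-y|^{-d}$. Such densities are therefore cheap to subtract from $J$. We show that they reduce $\int_\Gamma|J|^p$, and we repeat the reduction on all scales.

The first lemma is in the spirit of [19, 3, 2], where the sign of integrals like (3.3) is the key point. The density of Riesz kernels in $L^p$ was studied by Aleksandrov [1]. We claim no novelty for the lemma, and include a proof because we need vanishing moments.

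**Lemma 3.1.** *Let $\mathcal U$ be the space of finite sums $U(\xi)=\sum_iu_i|\xi-\xi_i|^{-d}$ on $\mathbb R^{d-1}$ such that $\sum_iu_i\pi(\xi_i)=0$ for all polynomials $\pi$ of degree less than $4k$. Then $\mathcal U$ is dense in $L^p(\mathbb R^{d-1})$.*

**Proof.** We have $\mathcal U\subset L^p$, because $dp<d-1<(d+4k)p$. Let $s:=(d-1)/d$ and

$$\Psi(u):=\int_{\mathbb R^{d-1}}\Big(\big|1-u|\xi|^{-d}\big|^p-1\Big)d\xi=|u|^s\,\Psi(\operatorname{sgn}u).$$

Substituting $t=|\xi|^{-d}$ and integrating by parts, we find that $\Psi(1)$ is a positive multiple of

$$\int_0^\infty\big(|1-t|^p-1\big)t^{-s-1}dt=\frac ps\big(\mathrm B(p,s-p)-\mathrm B(p,1-s)\big),\tag{3.3}$$

where $\mathrm B$ is the beta function. By (3.2), $s-p>1-s$. Hence $\Psi(1)<0$.

Give weight $1$ to $N$ distinct points of the unit ball. Cancel their moments by weights of size $\mathcal O(N)$ on a fixed unisolvent set outside that ball. The resulting weights satisfy $\sum_i\Psi(u_i)\le N\Psi(1)+CN^s$, and we fix $N$ so that this is negative.

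The functions $U_\lambda:=\sum_iu_i|\cdot-\lambda\xi_i|^{-d}$ belong to $\mathcal U$. On the Voronoi cell of $\lambda\xi_i$ we have $|U_\lambda|\le C|\cdot-\lambda\xi_i|^{-d}$. Since $\big||1-t|^p-1\big|\le C\min\{|t|,|t|^p\}$, dominated convergence on each cell gives

$$\int\big(|1-U_\lambda|^p-1\big)\to\sum_i\Psi(u_i)<0\qquad(\lambda\to\infty).$$

Hence $\int|1_W-U_\lambda|^p<|W|$ for some $\lambda$ and some large cube $W$.

Let $D(F):=\inf_{U\in\mathcal U}\int|F-U|^p$. The space $\mathcal U$ is invariant under translations and dilations. Thus there is $\vartheta<1$ with $D(1_W)\le\vartheta|W|$ for all axis-parallel cubes. By subadditivity, $D(F)\le\vartheta\int|F|^p$ for dyadic step functions, and then for all $F\in L^p$. Applying this to $F-U$ and minimizing over $U$ yields $D(F)\le\vartheta D(F)$, so $D(F)=0$. ∎

Let $N(G)$ be the number of nodes of a discrete functional $G$. For $0<q<1$ and $T\in V'$ define

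$$[T]_q:=\inf\Big\{\sum_iN(G_i)\|G_i\|^q\ :\ T=\sum_iG_i\text{ in }V',\ G_i\text{ discrete}\Big\}.$$

This quantity is countably subadditive and $q$-homogeneous. It satisfies $\|T\|^q\le[T]_q$, and $[T]_{q'}\le[T]_q^{q'/q}$ for $q\le q'<1$. Part (i) of the next lemma is a variant of Maurey's sampling argument [14].

**Lemma 3.2.** (i) *If $[T]_q<\infty$, there are discrete functionals $G$ with $N(G)\le n$ and $\|T-G\|=\mathcal O(n^{\frac12-\frac1q})$.*

(ii) *Let $\mathcal A\subset V'$ be bounded. Suppose that every $A\in\mathcal A$ has the form $Q+\sum_i\lambda_iA_i$ with $A_i\in\mathcal A$, $[Q]_q\le C$ and $\sum|\lambda_i|^q\le\frac12$. Then $[A]_q\le2C$ on $\mathcal A$.*

**Proof.** (i) After scaling, $T=\sum G_i$ with $G_i\ne0$ and $\sum N(G_i)\|G_i\|^q\le1$. Keep the terms independently with probabilities $\pi_i:=\min\{1,\|G_i\|/\tau\}$, and let $G$ be the sum of $G_i/\pi_i$ over the terms kept. Since $V'$ is a Hilbert space,

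$$\mathbb E\,N(G)\le\tau^{-q},\qquad\mathbb E\|T-G\|^2\le\tau\sum_{\|G_i\|<\tau}\|G_i\|\le\tau^{2-q}.$$

Some realization exceeds neither bound by more than a factor $3$. Take $\tau^q=3/n$.

(ii) Substitute the decomposition into itself. The $l$-th generation contributes at most $2^{-l}C$ to $[A]_q$, and the remainder has norm $\mathcal O(2^{-l/q})$. ∎

For $z\in\Gamma$, $r\le r_1$, $l\le k+1$ and $y\in\mathbb R^d$ we have

$$|\nabla^l(v-I_{z,r}v)(y)|\le Cr^{\sigma-l}\Big(1+\frac{|y-z|}r\Big)^{4k}\|v\|_{H^S}.\tag{3.4}$$

To see this, let $\rho:=r+|y-z|$. By Sobolev's embedding and scaling there is a polynomial $\pi$ of degree less than $S$ with $|\nabla^l(v-\pi)|\le C\rho^{\sigma-l}\|v\|_{H^S}$ on $B(z,\rho)$ for $l\le k+1$. Now write $v-I_{z,r}v=(v-\pi)-I_{z,r}(v-\pi)$ and use $|\nabla^lI_{z,r}u(y)|\le Cr^{-l}(\rho/r)^{2k}\sup_{B(z,r)}|u|$.

For $0\le j<k$ put $e_j:=k-1-j$. A *$j$-atom* with center $z\in\Gamma$ and radius $r\le r_1$ is a functional

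$$A(v)=r^{-b-e_j}\int_\Gamma g\,\gamma_j(v-I_{z,r}v),$$

where $\operatorname{supp}g\subset\overline{B(z,r)}$, $|g|\le1$ and $\operatorname{Lip}g\le1/r$. Since $b+e_j=d-1+\sigma-j$, (3.4) gives $\|A\|\le C$. The $(k-1)$-atoms are called *top atoms*.

Let $F$ be a Lipschitz function on $\Gamma$ supported in $\overline{B(z,r)}$, and let $\rho\le r$. Take a partition of unity on $\Gamma$ with Lipschitz constants $\mathcal O(1/\rho)$, subordinate to balls $B(z_i,\rho)$, $z_i\in\Gamma$, of bounded overlap. It yields a splitting

$$\int_\Gamma F\gamma_jv=G(v)+\sum_i\lambda_iA_i(v),\qquad|\lambda_i|\le C\rho^{b+e_j}\Big(\sup_{B(z_i,\rho)}|F|+\rho\operatorname{Lip}F\Big).\tag{3.5}$$

Here the $A_i$ are $j$-atoms of radius $\rho$ and $G$ is discrete. The numbers of atoms and of nodes are $\mathcal O((r/\rho)^{d-1})$.

Fix $q_0$ with $\frac{d-1}{b+1}<q_0<p$. If we split a $j$-atom with $j\le k-2$ at the scale $\rho=\vartheta r$, we obtain $\sum|\lambda_i|^{q_0}\le C\vartheta^{(b+1)q_0-(d-1)}\le\frac12$ for a small fixed $\vartheta$. The discrete part has boundedly many nodes, and its norm is bounded by the triangle inequality. Lemma 3.2 (ii) gives

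$$[A]_{q_0}\le C\qquad\text{for all }j\text{-atoms with }j\le k-2.\tag{3.6}$$

For top atoms, splitting only gives $\sum|\lambda_i|^p\le C$. The main step is to make this sum small. We say that $T$ *has cost* $(x,y)$ if $T=Q+\sum_i\lambda_iA_i$ with top atoms $A_i$ and

$$\sum_i|\lambda_i|^p\le x,\qquad[Q]_{q_0}+\sum_i|\lambda_i|^{q_0}\le y.$$

Costs add under sums, and such a functional satisfies $\|T\|\le Cy^{1/q_0}$.

**Proposition 3.3.** *There is a constant $C$ such that for each $\varepsilon\in(0,1)$ all top atoms have cost $(C\varepsilon,C_\varepsilon)$, with $C_\varepsilon$ independent of the atom.*

**Proof.** It suffices to treat radii $r\le r_\varepsilon$, where $r_\varepsilon>0$ is chosen below. Indeed, (3.5) splits a larger atom into at most $C_\varepsilon$ atoms of radius $r_\varepsilon$ with $\sum|\lambda_i|^p\le C$, because $bp=d-1$.

We may also calculate modulo discrete functionals with at most $C_\varepsilon$ nodes. Once all other terms have been estimated, the sum of the discarded ones has norm at most $C_\varepsilon$ by the triangle inequality. It therefore has cost $(0,C_\varepsilon)$.

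*Step 1: a relation on $V$.* The decaying half-space solutions of $(|\xi|^2-\partial_t^2)^kw=0$ satisfy $(\partial_t+|\xi|)^kw=0$. Hence $\Lambda_{k,k-1}$ has principal symbol $-k|\xi|$, and its kernel is

$$c_*|x-y|^{-d}+\mathcal O(|x-y|^{1-d})\qquad\text{with a constant }c_*\ne0.\tag{3.7}$$

Let $A$ be a top atom with center $z$, radius $r$ and density $g$. Let $\Phi$ parametrize $\Gamma$ near $z=\Phi(0)$ as a graph over the tangent plane. For small $r$, the functions $\hat g(\xi):=g(\Phi(r\xi))$, extended by zero, are supported in the closed unit ball and have Lipschitz constant at most $2$. They form a precompact set in $L^p$. By Lemma 3.1 there is a finite subset of $\mathcal U$, depending only on $\varepsilon$, which contains a function $U=\sum_iu_i|\cdot-\xi_i|^{-d}$ with

$$\int|\hat g-U|^p\le\varepsilon.\tag{3.8}$$

We write $C_1$ for constants that may depend on this finite set.

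Put $x_i:=\Phi(r\xi_i)$ and define distributions $Z_j$ on $\Gamma$ by

$$\langle Z_j,\varphi\rangle:=c_*^{-1}r^d\sum_iu_i(\Lambda_{kj}\varphi)(x_i).$$

By (E2),

$$\sum_{j<k}\langle Z_j,\gamma_jv\rangle=c_*^{-1}r^d\sum_iu_i\gamma_kv(x_i)\qquad\text{for all }v\in V.\tag{3.9}$$

Away from the points $x_i$ the $Z_j$ are smooth. For $l=0,1$, (E3) gives

$$|\nabla^lZ_j(y)|\le C_1r^d\big(\min_i|y-x_i|\big)^{-d-e_j-l}.\tag{3.10}$$

A Taylor expansion of the kernels in the chart $\Phi$, together with the vanishing moments, gives

$$|\nabla^lZ_j(y)|\le C_1r^{d+4k}|y-z|^{-d-e_j-l-4k}\qquad\text{for }|y-z|\ge C_1r.\tag{3.11}$$

Let $\zeta_{x,\rho}(y):=\eta(|y-x|/\rho)$. For a large number $R$ put $\omega:=\zeta_{z,Rr}-\sum_i\zeta_{x_i,r/R}$, so that $0\le\omega\le1$. By (3.9),

$$\begin{aligned}\int_\Gamma g\gamma_{k-1}v={}&\int_\Gamma(g-\omega Z_{k-1})\gamma_{k-1}v-\sum_{j\le k-2}\int_\Gamma\omega Z_j\gamma_jv\\&-\sum_{i,j}\langle Z_j,\zeta_{x_i,r/R}\,\gamma_jv\rangle+c_*^{-1}r^d\sum_iu_i\gamma_kv(x_i)\\&-\sum_j\int_\Gamma(1-\zeta_{z,Rr})Z_j\gamma_jv.\end{aligned}\tag{3.12}$$

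We estimate the cost of each line after multiplication by $r^{-b}$.

*Step 2: the second line.* Fix $i$ and $j$. Let $\rho_l:=2^{-l}r/R$ and

$$T_l(v):=r^{-b}\big\langle Z_j,\zeta_{x_i,\rho_l}\gamma_j(v-I_{x_i,\rho_l}v)\big\rangle.$$

For $\|v\|_{H^S}\le1$ and $s\le k+1-j$, the test function has $C^s$-norm at most $C\rho_l^{\sigma-j-s}$ by (3.4). Hence (E3) and (3.2) yield

$$\|T_l\|\le C_1r^{d-b}\rho_l^{\sigma-k}=C_1(\rho_l/r)^{b-d}.$$

The difference $T_l-T_{l+1}$ is the sum of

$$v\mapsto r^{-b}\int_\Gamma(\zeta_{x_i,\rho_l}-\zeta_{x_i,\rho_{l+1}})Z_j\,\gamma_j(v-I_{x_i,\rho_l}v)$$

and a discrete functional with $\mathcal O(1)$ nodes. By (3.10), the first term is a $j$-atom times a factor of size at most $C_1(\rho_l/r)^{b-d}$. The norm of the discrete term then obeys a bound of the same form. Summing over $l$ and using (3.6), we see that $T_0$ has cost $(C_1R^{-p},C_1)$.

Similarly, the functionals $v\mapsto r^{d-b}\gamma_k(v-I_{x_i,\rho_l}v)(x_i)$ have norm at most $C(\rho_l/r)^{b-d}$. Their consecutive differences are discrete with $\mathcal O(1)$ nodes. So the point values in (3.12) have cost $(0,C_1)$.

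*Step 3: the third line.* Now let $\rho_l:=2^lRr$ and

$$T_l(v):=r^{-b}\int_\Gamma(1-\zeta_{z,\rho_l})Z_j\,\gamma_j(v-I_{z,\rho_l}v).$$

We stop at the first $l$ with $\rho_l\ge2\operatorname{diam}\Omega$, where $T_l=0$. By (3.4) and (3.11),

$$\|T_l\|\le C_1(r/\rho_l)^{4k+d-b}\le C_1r/\rho_l.$$

As in Step 2, $T_l-T_{l+1}$ is a multiple of a $j$-atom, now of radius $\rho_{l+1}$, plus a discrete functional with $\mathcal O(1)$ nodes. The factor and the norm of the discrete term are at most $C_1r/\rho_l$. Thus $T_0$ has cost $(C_1R^{-p},C_1)$.

We now fix $R$ so large that $C_1R^{-p}\le\varepsilon$. Constants that may also depend on $R$ are denoted by $C_R$.

*Step 4: the first line.* By (3.10), each term with $j\le k-2$ is a $j$-atom of radius $Rr$ times a factor of size at most $C_R$. By (3.6) it has cost $(0,C_R)$.

The remaining density

$$F:=g-\omega Z_{k-1}=\omega(g-Z_{k-1})+(1-\omega)g$$

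is supported in $\overline{B(z,Rr)}$ and has $\operatorname{Lip}F\le C_R/r$. On the support of $\omega$, (3.7) gives $|Z_{k-1}(\Phi(r\xi))-U(\xi)|\le C_Rr$. Together with (3.8), this shows

$$r^{1-d}\int_\Gamma|F|^p\le C\varepsilon+C_Rr^p+C_1R^{1-d}\le C\varepsilon,$$

provided that $r_\varepsilon$ is small enough. Finally, apply (3.5) to $r^{-b}F$ with $\rho=\vartheta r$. Since $bp=d-1$,

$$\sum_i|\lambda_i|^p\le Cr^{1-d}\int_\Gamma|F|^p+C_R\vartheta^p\le C\varepsilon$$

for a small $\vartheta$ depending only on $\varepsilon$. This splitting has at most $C_\varepsilon$ atoms and nodes. Adding all costs completes the proof. ∎

**Theorem 3.4.** *Let* (3.1) *hold. There is $\varepsilon_0=\varepsilon_0(\Omega,L,m)>0$ such that every $f\in H^{2k}(\Omega)$ satisfies*

$$E_n(f)_m=\mathcal O\big(n^{-\frac{k-m+1/2}{d-1}-\varepsilon_0}\big).$$

**Proof.** Apply Proposition 3.3 with $C\varepsilon\le\frac14$. For $q=(1-\vartheta)p+\vartheta q_0$, Hölder's inequality gives $\sum|\lambda_i|^q\le4^{\vartheta-1}C_\varepsilon^\vartheta$. This is at most $\frac12$ for some $\vartheta>0$. By Lemma 3.2 (ii), $[A]_q\le C$ for all top atoms, with an exponent $q<p$.

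Since $k>\frac d2+1$, we have $J\in H^{k-1/2}(\Gamma)\subset C^1(\Gamma)$. The top layer of (1.7) is therefore a multiple of a top atom of radius $r_1$ plus a discrete functional. By Lemma 3.2 (i), it is approximated by $n/2$ nodes with error $\mathcal O(n^{1/2-1/q})$.

By (1.9), the other terms of (1.7) are approximated by $n/2$ nodes with error $\mathcal O(n^{-S/d}+n^{-(a+1)/(d-1)})$. The three exponents $\frac1q-\frac12$, $\frac Sd$ and $\frac{a+1}{d-1}$ all exceed $\frac a{d-1}$, by (3.2) and (1.10). The assertion follows from (1.8). ∎

**Remark 3.5.** Under (B4), clustering is necessary for this rate. By Theorem 2.1 (ii), the smallest distance between the centers must be $\mathcal O(n^{-1/(d-1)-\varepsilon_0/a})$. For example, let $d=3$, $L=(1-\Delta)^5$ and $f\equiv1$. With mutual distances at least $cn^{-1/2}$, for a small fixed $c$, the best $L^2$-error has the exact order $n^{-11/4}$. Free centers give $\mathcal O(n^{-11/4-\varepsilon_0})$.

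For $d\ge3$ it remains open whether the order in (1.5) holds when $\frac d2<k-m\le\frac d2+1+\frac2{d-2}$. This interval contains at most three integers, and only one if $d\ge6$. For $d=2$ the integral (3.3) is positive, so the construction does not apply, and we leave the case $k-m\ge2$ open.

## 4. The width needed for output smoothing

We consider (1.2) with $m=k$. Let $E:H^k(\Omega)\to L^2(\Omega)$ be the embedding. The strongest source condition in [4] is $f-f_*\in\mathcal R(E^*)$. Under (1.4) it yields the rate $\mathcal O(\sqrt\delta)$ with $n\sim\delta^{-2}$ units. Under (B4) the required width depends on the dimension.

**Theorem 4.1.** *Let $m=k$, let* (B4) *hold, and let $f-f_*\in\mathcal R(E^*)$. If $\alpha\sim\delta+n^{-1/(d-1)}$ and $\mu=\mathcal O(\alpha^2)$, then*

$$cn^{-\frac1{2(d-1)}}\le\|f^{\delta,\mu}_{n,\alpha}-f\|_{H^k(\Omega)}\le C\big(\delta+n^{-\frac1{d-1}}\big)^{\frac12}.$$

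*The lower bound holds for every method with values in $X_n$. Hence a width of order $\delta^{1-d}$ is necessary and sufficient for the rate $\mathcal O(\sqrt\delta)$.*

**Proof.** The lower bound is Theorem 2.1 (iii). Theorem 1.1 provides $f_n\in X_n$ with $\|f_n-f\|_{L^2}\le C\alpha$ and $\|f_n-f\|^2_{H^k}\le C\alpha$. Write $f-f_*=E^*w$ and $u:=f^{\delta,\mu}_{n,\alpha}-f$. Comparison with $f_n$ in (1.2) gives

$$\begin{aligned}&\|u+f-f^\delta\|_{L^2}^2+2\alpha\langle u,w\rangle_{L^2}+\alpha\|u\|_{H^k}^2\\&\qquad\le\|f_n-f^\delta\|^2_{L^2}+2\alpha\langle f_n-f,w\rangle_{L^2}+\alpha\|f_n-f\|^2_{H^k}+\mu\le C\alpha^2.\end{aligned}$$

The first two terms on the left add up to at least $-\alpha^2\|w\|_{L^2}^2-2\alpha\delta\|w\|_{L^2}$. Hence $\|u\|^2_{H^k}\le C\alpha$. ∎

**Remark 4.2.** The assumptions hold for $f\equiv1$ and $f_*=0$, since $E^*1=1$ for the standard inner product of $H^k(\Omega)$. For $d\ge4$, therefore, $\delta^{-2}$ units do not suffice even for a constant target. The lower bound also covers the combined method of [4, Section 4].

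## 5. The rate of weight decay

The bound in Theorem 2.1 (i) is already attained by the lattice centers of Theorem 1.1. Clustering therefore cannot improve the order of the error for a given size of the weights. This leads to an exact $L^2$-rate for (1.3) for all $k>d/2$.

**Theorem 5.1.** *Let* (B4) *hold and put $h:=\beta^{1/(4k-1)}$. Suppose that $\beta\to0$, $\delta=\mathcal O(h^{k+1/2})$ and $nh^d\to\infty$. Then the minimizers of* (1.3) *eventually satisfy*

$$\|f^\delta_{n,\beta}-f\|_{L^2(\Omega)}\sim h^{k+\frac12},\qquad n\sum_{i=1}^nc_i^2\sim h^{2-2k},$$

*and $\|f^\delta_{n,\beta}-f\|_{H^m(\Omega)}\ge ch^{k-m+\frac12}$ for $0\le m\le k$.*

**Proof.** Take the network of Theorem 1.1 with $h_0=h$. Eventually it has at most $n/2$ units, and $\sum|c_i|\le M:=Ch^{1-k}$. Split its $i$-th unit into $\lceil n|c_i|/(2M)\rceil$ equal copies. This gives at most $n$ units with weights of modulus at most $2M/n$, so that $n\sum c_i^2\le2M^2$. The minimum of (1.3) is thus at most

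$$C(\delta^2+h^{2k+1}+\beta h^{2-2k})\le Ch^{2k+1}.$$

Every minimizer therefore satisfies

$$\|f^\delta_{n,\beta}-f\|_{L^2(\Omega)}\le Ch^{k+\frac12},\qquad\Big(\sum|c_i|\Big)^2\le n\sum c_i^2\le Ch^{2-2k}.$$

By Theorem 2.1 (i), the second estimate implies the lower bounds for the error. The first estimate and Theorem 2.1 (i) with $m=0$ imply $\sum|c_i|\ge ch^{1-k}$. ∎

**Remark 5.2.** The parameter choices of [4, Theorem 3.1] satisfy $\delta^2=\mathcal O(\beta)$ and $n^{1+2/d}\beta\ge c$. Since $4k-1>d+2$, they are all covered by Theorem 5.1. In particular, $\beta\sim\delta^2$ gives

$$\|f^\delta_{n,\beta}-f\|_{L^2(\Omega)}\sim\delta^{\frac{2k+1}{4k-1}}$$

instead of $\mathcal O(\delta)$, and the exponent decreases to $\frac12$ as the kernel becomes smoother. The rate $\mathcal O(\delta)$ is restored by the smaller parameter $\beta\sim\delta^{(8k-2)/(2k+1)}$, provided that $nh^d\to\infty$.
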